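# Footprint Sizes in Network Computing: The Optimal Upper Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver in a directed acyclic network must compute, with zero error, a target function of messages held by several sources. The *footprint size* of a set of sources is the number of classes of their inputs that the function can tell apart. Appuswamy, Franceschetti, Karamchandani, and Zeger showed that these numbers give the computing capacity of a multi-edge tree, but their min-cut expression was later found not to be an upper bound in general. We ask what the footprint sizes do imply about capacity.

The vectors of normalized logarithmic footprint sizes, taken over all alphabets, are dense in an explicit polytope. For every network we bound the capacity by a linear program in this vector, and we show that at every point of the polytope the bound is attained in the limit of large alphabets. This gives the exact factor by which the min-cut bound can fail in a given network, and so identifies the networks in which it holds for all target functions.

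If edge multiplicities are allowed to vary, then footprint sizes determine the capacity only in trees of two-terminal networks. For every other underlying graph, suitable multiplicities separate the capacities of two $q$-ary functions with identical footprint sizes by a factor of nearly $\log_2 q$. For each such graph and each constant, suitable multiplicities also make the capacity NP-hard to approximate within that constant.

## 1 Introduction

In network computing, source nodes hold messages and one receiver must evaluate a target function $f$ of them. The computing capacity is the supremum of the number of evaluations possible per use of the network.

Appuswamy, Franceschetti, Karamchandani, and Zeger [1] summarize a function of $s$ arguments by $2^s-1$ integers, its footprint sizes. Their min-cut bound, their Steiner tree bound, and their classes of $\lambda$-exponential and $\lambda$-bounded functions are all expressed through these integers. They also prove that the footprint sizes determine the capacity of every multi-edge tree. Kowshik and Kumar [2] obtained the result for trees independently.

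Huang, Tan, Yang, and Guang [3] found that the min-cut expression of [1, Theorem 2.1] can be smaller than the capacity. They noted that it remains valid in special cases, such as trees, and they obtained a general bound by replacing footprint sizes with class counts in which some arguments are held fixed. Guang, Yeung, Yang, and Li [4] improved that bound with still finer counts. Both repairs use more information about $f$. To our knowledge, the following question has not been considered.

> Given a network and only the footprint sizes of the target function, how large can the computing capacity be, and when is it determined?

We answer the first part for every network, asymptotically in the alphabet size. We answer the second part for every underlying graph.

Several of our tools come from other areas. Lexicographically least representatives were used by Gyarmati, Matolcsi, and Ruzsa [5] to bound sumsets. Madiman, Marcus, and Tetali [6] extended the method to partition-determined functions, and the inequalities that we find necessary for footprint sizes are instances of theirs. Walker [7] studied the same inequalities for colored complexes. Set functions satisfying them are known in game theory as totally balanced [8], and our construction uses the idea of assembling such a set function from additive ones, as in Kalai and Zemel [9]. Han [10] combined the entropy and flow polymatroids to transmit correlated sources over a network. Hardness of approximation was shown in [11] for a different problem, in which a computation graph is prescribed and network coding is not allowed.

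Section 1.3 lists our results, once the notation is in place.

### 1.1 Network model and definitions

We use the model of [1]. A *network* $\mathcal N$ is a finite directed acyclic multigraph with distinct *sources* $\sigma_1,\dots,\sigma_s$ and a *receiver* $\rho$ that is not a source. Paths may have length zero, and $u$ *reaches* $v$ if there is a path from $u$ to $v$. Every node reaches $\rho$ and is reached by a source. Sources may have in-edges. We write $[s]=\{1,\dots,s\}$ and
$$K(v)=\{i\in[s]:\sigma_i\text{ reaches }v\}.$$

A *target function* is a map $f:\mathcal A^s\to\mathcal B$ that depends on each argument, where $\mathcal A$ is an alphabet of size $q\ge2$. In a $(k,n)$ *solution*, each source holds a message in $\mathcal A^k$. Each edge carries a vector in $\mathcal A^n$, computed from what its tail holds and receives. For all messages, the receiver must output the $k$ componentwise values of $f$. The *computing capacity* $\mathcal C(\mathcal N,f)$ is the supremum of $k/n$ over all solutions.

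We often describe a code for one evaluation of $f$. Such a code *uses $b$ bits per edge* if, whenever two nodes are joined by $\mu$ parallel edges, the message between them takes at most $2^{\mu b}$ values. Then $k$ repetitions fit into $n=\lceil kb/\log_2q\rceil$ symbols per edge, so
$$\mathcal C(\mathcal N,f)\ge\frac{\log_2 q}{b}.\tag{1}$$

**Definition 1.1.** For $I\subseteq[s]$, two vectors $x,x'\in\mathcal A^I$ are *equivalent* if $f(x,z)=f(x',z)$ for all $z\in\mathcal A^{[s]\setminus I}$. The number of equivalence classes is the *footprint size* $R_{I,f}$. The *profile* of $f$ is the set function
$$r_f(I)=\log_qR_{I,f}.$$

**Definition 1.2.** For a set $C$ of edges, let $I_C$ be the set of $i$ such that every path from $\sigma_i$ to $\rho$ meets $C$. The set $C$ is a *cut* if $I_C\ne\emptyset$, and $\Lambda(\mathcal N)$ denotes the set of cuts. The expression proposed as an upper bound in [1] is
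$$\text{min-cut}(\mathcal N,f)=\min_{C\in\Lambda(\mathcal N)}\frac{|C|}{r_f(I_C)}.$$

### 1.2 Classes of profiles and networks

For a vector $w$, write $w(J)=\sum_{i\in J}w_i$.

**Definition 1.3.** Let $r:2^{[s]}\to[0,\infty)$ satisfy $r(\emptyset)=0$. For nonempty $I\subseteq[s]$, let
$$\operatorname{core}_I(r)=\{w\in[0,\infty)^I:\ w(I)=r(I),\ \ w(J)\le r(J)\text{ for all }J\subseteq I\}.$$
Let $\mathcal P_s$ be the set of all such $r$ for which every core is nonempty and $r(\{i\})\le1$ for every $i$.

The set $\mathcal P_s$ is a projection of a bounded polyhedron, so it is a polytope. By linear programming duality, $\operatorname{core}_I(r)$ is nonempty if and only if
$$r(I)\le\sum_{J\subseteq I}\alpha_J\,r(J)\quad\text{whenever }\alpha\ge0\text{ and }\sum_{J\ni i}\alpha_J\ge1\text{ for all }i\in I.\tag{2}$$
Members of $\mathcal P_s$ need not be monotone or submodular.

**Definition 1.4.** For nonempty $I\subseteq[s]$, let
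$$Z_I=\{\rho\}\cup\{v:K(v)\not\subseteq I\}.$$
For $J\subseteq I$, let $\kappa_I(J)$ be the least number of edges that meet all paths from $\{\sigma_j:j\in J\}$ to $Z_I$. This number is infinite if one of these sources lies in $Z_I$. For $r\in\mathcal P_s$, define
$$U(\mathcal N,r)=\min_{\emptyset\ne I\subseteq[s]}\ \max_{w\in\operatorname{core}_I(r)}\ \min_{\emptyset\ne J\subseteq I}\ \frac{\kappa_I(J)}{w(J)},\tag{3}$$
where division by zero gives $\infty$.

For each $I$, the reciprocal of the maximum in (3) is the value of a linear program. The vector $w$ divides the footprint of $I$ among the sources in $I$. Each share must then be routed, but only until it reaches the receiver or a node that can hear from a source outside $I$.

**Definition 1.5.** A *link* from $u$ to $u'$ is a two-terminal network, that is, an acyclic multigraph in which every node lies on a path from $u$ to $u'$. A network is *tree-like* if it arises from a tree directed toward $\rho$, whose nodes include all the sources, by replacing each tree edge with a link. Different links share only nodes of the tree.

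Two networks have the same *shape* if they differ only in the positive multiplicities of their edges. Being tree-like depends only on the shape. A multi-edge tree is a tree-like network whose links consist of parallel edges.

### 1.3 Contributions

In Section 2 we prove that $r_f\in\mathcal P_s$ and $\mathcal C(\mathcal N,f)\le U(\mathcal N,r_f)$ (Theorem 2.3).

In Section 3 we show that, for every network and every $r\in\mathcal P_s$, there are functions over growing alphabets whose profiles tend to $r$ and whose capacities tend to $U(\mathcal N,r)$ (Theorem 3.1). Hence $\mathcal P_s$ is the closure of the set of profiles. Moreover, $U$ is the smallest upper semicontinuous function of the profile that bounds the capacity over all alphabets (Corollary 3.2).

In Section 4 we find, for every network, the supremum of the ratio of capacity to min-cut over all alphabets and target functions (Theorem 4.1). We then extend the tree theorem of [1] to tree-like networks (Theorem 4.2) and show that it extends to no other shape. For any other shape, with suitable multiplicities, equal footprint sizes allow capacities that differ by a factor of nearly $\log_2q$. For a fixed number of sources, this is the largest order possible for any two functions (Theorem 4.3). Unless $\mathrm P=\mathrm{NP}$, no polynomial-time substitute for footprint sizes gives the capacity within a constant factor for all multiplicities of such a shape (Theorem 4.4).

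Section 5 contains examples and Section 6 concludes. A graph-theoretic lemma is proved in the Appendix.

## 2 Footprint upper bound on computing capacity

Order $\mathcal A$ arbitrarily, and order each $\mathcal A^I$ lexicographically by increasing index. Let $D_I$ consist of the least member of each equivalence class in $\mathcal A^I$, so that $|D_I|=R_{I,f}$. The first lemma is the argument of [5, 6].

**Lemma 2.1.** *If $J\subseteq I$ and $x\in D_I$, then $x_J\in D_J$.*

*Proof.* Otherwise $x_J$ is equivalent to a smaller vector $y\in\mathcal A^J$. Replacing $x_J$ with $y$ inside $x$ gives a smaller vector equivalent to $x$. ∎

A *rank function* on $I$ is a nondecreasing submodular function $h:2^I\to[0,\infty)$ with $h(\emptyset)=0$. Edmonds' polymatroid intersection theorem [12] states that any two rank functions satisfy
$$\max\{w(I):w\ge0,\ w(J)\le\min(h_1(J),h_2(J))\ \ \forall J\subseteq I\}=\min_{J\subseteq I}\big(h_1(I\setminus J)+h_2(J)\big).\tag{4}$$
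The next lemma collects standard facts about flows; see [13].

**Lemma 2.2.** *For $0<M<\infty$, the map $J\mapsto\min(\kappa_I(J),M)$ is a rank function. If $d\in[0,\infty)^I$ and $d(J)\le\kappa_I(J)$ for all $J\subseteq I$, then there is a flow, of at most one unit on each edge, in which each $\sigma_i$ with $i\in I$ sends $d_i$ units to $Z_I$.*

*Proof.* The number $\kappa_I(J)$ is the least number of edges leaving a node set that contains $\{\sigma_j:j\in J\}$ and avoids $Z_I$. The number of edges leaving a set is submodular. Taking unions and intersections of optimal sets shows that $\kappa_I$ is submodular, and it is clearly nondecreasing. Truncation at $M$ preserves this pair of properties.

For the second statement, join a new node to each $\sigma_i$ by an edge of capacity $d_i$ and apply the max-flow min-cut theorem. ∎

**Theorem 2.3.** *If $\mathcal N$ is a network with target function $f$, then $r_f\in\mathcal P_s$ and*
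$$\mathcal C(\mathcal N,f)\le U(\mathcal N,r_f).$$

*Proof.* Write $r=r_f$. Consider a $(k,n)$ solution, put $t=k/n$, and fix a nonempty $I\subseteq[s]$. Let $\xi$ be uniform on $D_I$, and let $h(J)$ be the entropy of $\xi_J$ to base $q$. Then $h$ is a rank function and $h(I)=r(I)$. By Lemma 2.1, $h(J)\le r(J)$ for all $J\subseteq I$. We claim that
$$t\,\big(h(I)-h(I\setminus J)\big)\le\kappa_I(J)\qquad\text{for all }J\subseteq I.\tag{5}$$

Assume that $J\neq\emptyset$ and that $\kappa_I(J)$ is finite, and let $C$ be an edge set attaining it. Every path to $Z_I$ can be stopped at its first node in $Z_I$. By minimality, therefore, no edge of $C$ has its tail in $Z_I$. The vectors carried by $C$ thus depend only on the messages of the sources in $I$.

Since $h(I)-h(I\setminus J)$ is the conditional entropy of $\xi_J$ given $\xi_{I\setminus J}$, there is a $y\in\mathcal A^{I\setminus J}$ for which
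$$F=\{x\in\mathcal A^J:(x,y)\in D_I\}$$
has at least $q^{h(I)-h(I\setminus J)}$ elements. Let the sources in $I\setminus J$ hold $y$ in all $k$ components, and let the messages of the sources in $J$ range over $F^k$.

Suppose that two elements of $F^k$ produce the same vectors on $C$. The set $C$ meets every path from a source in $J$ to $\rho$. Hence the two elements produce the same output, whatever the messages outside $I$ may be. In each component they therefore give equivalent members of $D_I$, and so they are equal. It follows that $|F|^k\le q^{n|C|}$, which proves (5).

Apply (4) with $h_1=h$ and $h_2=\min(\kappa_I/t,\,r(I))$. By (5), the right side of (4) is at least $r(I)$. We obtain $w\ge0$ with
$$w(I)=r(I),\qquad w(J)\le h(J)\le r(J),\qquad t\,w(J)\le\kappa_I(J)\qquad(J\subseteq I).$$
Thus $w\in\operatorname{core}_I(r)$. Some solution always exists, and $R_{\{i\},f}\le q$, so $r\in\mathcal P_s$. Since $I$ was arbitrary, $t\le U(\mathcal N,r)$. ∎

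**Remark 2.4.** Inequality (5) follows from the cut inequality of [3]. So when the whole table of $f$ is available, $U(\mathcal N,r_f)$ is no smaller than the bounds of [3, 4]. The point of Theorem 2.3 is that it uses only the profile, and Section 3 shows that it uses the profile optimally.

**Corollary 2.5.** *For $r\in\mathcal P_s$,*
$$U(\mathcal N,r)\le\min\left\{\frac{\kappa_I(J)}{r(I)-r(I\setminus J)}:\ J\subseteq I\subseteq[s],\ \ r(I)>r(I\setminus J)\right\}.\tag{6}$$
*Equality holds if $r$ is nondecreasing and submodular.*

*Proof.* Every $w\in\operatorname{core}_I(r)$ satisfies $w(J)\ge r(I)-r(I\setminus J)$, which gives (6). Now let $r$ be a rank function, and let $t>0$ be finite and at most the right side of (6). Then (5) holds with $h=r$, and the last step of the preceding proof gives $t\le U(\mathcal N,r)$. ∎

Example 5.3 shows that (6) can be strict.

## 3 Target functions that attain the bound

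We now construct functions that have a prescribed profile and are as easy to compute as Theorem 2.3 allows. The building block is the index function of communication complexity [14]. Data held by a set $T$ of sources is addressed by a pointer that every source outside $T$ knows. Subsets of $T$ then have large footprints, while all other sets have small ones.

**Theorem 3.1.** *For every network $\mathcal N$ with $s$ sources and every $r\in\mathcal P_s$, there are target functions $f_1,f_2,\dots$, over alphabets of increasing size, such that*
$$r_{f_m}\to r\qquad\text{and}\qquad\mathcal C(\mathcal N,f_m)\to U(\mathcal N,r).$$

*Proof.* For each nonempty $T\subseteq[s]$, choose $w^T\in\operatorname{core}_T(r)$ attaining the maximum in (3). Put
$$\ell_i^T=\lfloor mw_i^T\rfloor+1\le m+1\quad(i\in T),\qquad\bar m=s(m+1).$$
Constants implied by $O(\cdot)$ do not depend on $m$.

*The function.* A symbol of the alphabet $\mathcal A_m$ is a triple $(T,p,u)$. It consists of a nonempty *mode* $T\subseteq[s]$, a *pointer* $p\in\{1,\dots,\bar m\}$, and *data* $u\in\{0,1\}^{m+1}$. Thus
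$$\log_2|\mathcal A_m|=m+O(\log m).\tag{7}$$
Call a family of symbols $(T_i,p_i,u_i)_{i\in I}$ *consistent* if all the $T_i$ equal one set $T$ and all the pointers $p_i$ with $i\in I\setminus T$ are equal.

On an inconsistent input, $f_m$ takes a special value $\bot$. On a consistent input with mode $T$, concatenate the first $\ell_i^T$ bits of $u_i$ for $i\in T$, in increasing order of $i$. Pad the result with zeros to a string $y$ of length $\bar m$, and set
$$f_m=\begin{cases}y&\text{if }T=[s],\\ y_p&\text{if }T\ne[s],\text{ where }p\text{ is the common pointer of the sources outside }T.\end{cases}$$
The mode $[s]$ shows that $f_m$ depends on every argument.

*Its footprint sizes.* Fix a nonempty $I$. Two vectors in $\mathcal A_m^I$ with common mode $I$ and different strings $y$ are inequivalent. This is immediate if $I=[s]$. Otherwise, the remaining sources can choose mode $I$ and point to a position where the strings differ. Hence
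$$R_{I,f_m}\ge2^{mw^I(I)}=2^{mr(I)}.$$

For the other direction, all inconsistent vectors in $\mathcal A_m^I$ are equivalent. Consider the consistent vectors with a given mode $T$.

- If $I\subseteq T$, the pointers in the vector are ignored. Its class is determined by $\sum_{i\in I}\ell_i^T\le mw^T(I)+s\le mr(I)+s$ data bits.
- If $I\not\subseteq T$, the vector fixes $p$. Its class is determined by $p$, together with the bit $y_p$ when a source in $I$ holds that bit.

Therefore
$$2^{mr(I)}\le R_{I,f_m}\le1+2^s\big(2^{mr(I)+s}+2\bar m\big).\tag{8}$$
By (7) and (8), $r_{f_m}\to r$.

*A code.* Fix a finite $t$ with $0<t\le U(\mathcal N,r)$. For each mode $T$, Lemma 2.2 gives a flow in which each $\sigma_i$ with $i\in T$ sends $tw_i^T$ units to $Z_T$. Decompose it into paths, adding a path of flow zero for any source that sends nothing. These paths do not depend on $m$.

Distribute the $\ell_i^T$ data bits of $\sigma_i$ among its paths so that a path of flow $\varphi$ receives at most $m\varphi/t+2$ bits. In each mode, every edge is then assigned at most $m/t+O(1)$ bits.

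On each out-edge, a node $v$ sends a header, a payload, and a one-bit flag.

The header states whether the symbols of the sources in $K(v)$ are consistent. If they are, it also gives their mode $T$ and, when $K(v)\not\subseteq T$, their pointer. It has $O(\log m)$ bits. Node $v$ can compute it from the incoming headers and, if $v$ is a source, its own symbol.

If the header reports an inconsistency, the payload and flag are zero. Otherwise every node that reaches $v$ has seen the same mode $T$, and $v$ forwards as payload the bits assigned to that edge in mode $T$.

If $T\ne[s]$ and $v\in Z_T$, then $K(v)\not\subseteq T$, so $v$ knows the pointer $p$. This includes $v=\rho$, since $K(\rho)=[s]$. In a mode $T\neq[s]$, a node sets its flag to $1$ if an incoming flag is $1$, or if the path carrying $y_p$ ends at that node and $y_p=1$. All other flags are $0$.

The receiver computes its own header and flag by the same rules. If the input is inconsistent, it outputs $\bot$. In mode $[s]$ it has received all of $y$, because $Z_{[s]}=\{\rho\}$. In every other mode its flag equals $y_p$.

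This code computes $f_m$ using $m/t+O(\log m)$ bits per edge. By (1) and (7), $\liminf_m\mathcal C(\mathcal N,f_m)\ge t$. Letting $t$ increase to $U(\mathcal N,r)$ gives
$$\liminf_{m}\mathcal C(\mathcal N,f_m)\ge U(\mathcal N,r).$$

*The limit.* Suppose that $\mathcal C(\mathcal N,f_m)>t>0$ for infinitely many $m$. For each such $m$ and each $I$, Theorem 2.3 gives a vector $w\in\operatorname{core}_I(r_{f_m})$ with $t\,w(J)\le\kappa_I(J)$ for all $J\subseteq I$. These vectors lie in $[0,1]^I$. Any limit point lies in $\operatorname{core}_I(r)$ and satisfies the same inequalities. Hence $t\le U(\mathcal N,r)$, which completes the proof. ∎

**Corollary 3.2.**

1. *The closure of the set of profiles of target functions of $s$ arguments, over all alphabets, is $\mathcal P_s$.*
2. *Fix $\mathcal N$. If $B:\mathcal P_s\to[0,\infty]$ is upper semicontinuous and $\mathcal C(\mathcal N,f)\le B(r_f)$ for all alphabets and target functions, then $B(r)\ge U(\mathcal N,r)$ for all $r\in\mathcal P_s$. The function $U(\mathcal N,\cdot)$ is itself such a bound.*

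*Proof.* Part 1 follows from Theorems 2.3 and 3.1. For part 2,
$$B(r)\ge\limsup_mB(r_{f_m})\ge\lim_m\mathcal C(\mathcal N,f_m)=U(\mathcal N,r).$$
The limit-point argument above also shows that $U(\mathcal N,\cdot)$ is upper semicontinuous. ∎

**Remark 3.3.** Finitely many linear inequalities thus describe the closure of the set of profiles, for every $s$. The corresponding statement for the joint entropies of four or more random variables is false [15].

Part 1 also has a version for Boolean functions. If $s\ge2$ and $r([s])=0$, change the output of $f_m$ to $0$ in mode $[s]$ and on inconsistent inputs. The estimates (8) still hold. Hence the limits of profiles of $\{0,1\}$-valued functions, as the alphabet grows, form exactly the face $r([s])=0$ of $\mathcal P_s$. The number $\lceil\log_2R_{I,f}\rceil$ is the deterministic one-way communication complexity of $f$ from $I$ to its complement. This face therefore describes, asymptotically, which complexities a single Boolean function can have across all partitions of its arguments.

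## 4 On the validity and tightness of footprint bounds

We first determine how far the min-cut bound of [1] can fail in a given network.

**Theorem 4.1.** *For every network $\mathcal N$,*
$$\sup_f\frac{\mathcal C(\mathcal N,f)}{\text{min-cut}(\mathcal N,f)}=\max_{C\in\Lambda(\mathcal N)}\frac{\kappa_{I_C}(I_C)}{|C|},$$
*where the supremum is over all alphabets and target functions. In particular, the min-cut bound holds in $\mathcal N$ for every target function if and only if $\kappa_{I_C}(I_C)\le|C|$ for every cut $C$.*

*Proof.* Let $C$ attain $\text{min-cut}(\mathcal N,f)$ and put $I=I_C$. Taking $J=I$ in (3), Theorem 2.3 gives
$$\mathcal C(\mathcal N,f)\le\frac{\kappa_I(I)}{r_f(I)}=\frac{\kappa_I(I)}{|C|}\cdot\text{min-cut}(\mathcal N,f).$$

Conversely, let $C$ be any cut, put $I=I_C$, and take a finite $t$ with $0<t\le\kappa_I(I)$. Apply (4) with $h_1=h_2=\min(\kappa_I/t,1)$. This gives $w\ge0$ with $w(I)=1$ and $t\,w(J)\le\kappa_I(J)$ for all $J\subseteq I$. Define
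$$r(J)=\begin{cases}w(J)&\text{if }J\subseteq I,\\0&\text{otherwise.}\end{cases}$$

The set $\operatorname{core}_T(r)$ contains the restriction of $w$ if $T\subseteq I$, and it contains the zero vector otherwise. Thus $r\in\mathcal P_s$. For $J\subseteq T\subseteq I$ we have $Z_T\supseteq Z_I$, so $\kappa_T(J)\ge\kappa_I(J)$. It follows that $U(\mathcal N,r)\ge t$.

The functions of Theorem 3.1 now satisfy $\lim_m\mathcal C(\mathcal N,f_m)\ge t$, while
$$\text{min-cut}(\mathcal N,f_m)\le\frac{|C|}{r_{f_m}(I)}\to|C|.$$
The supremum is therefore at least $t/|C|$. ∎

We turn to the shapes for which the profile determines the capacity. The positive case is a small extension of [1, Theorem 3.3].

**Theorem 4.2.** *If $\mathcal N$ is tree-like, then for every target function $f$,*
$$\mathcal C(\mathcal N,f)=U(\mathcal N,r_f)=\text{min-cut}(\mathcal N,f).$$

*Proof.* For a tree node $u\ne\rho$, let $c_u$ be the maximum number of edge-disjoint paths across the link leaving $u$. Put
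$$\mu=\min_u\frac{c_u}{r_f(K(u))}.$$
These paths simulate a multi-edge tree. As in [1], each $u$ sends the equivalence classes of the messages in $K(u)$, which it computes from the classes it receives and its own message, if any. Thus $\mathcal C(\mathcal N,f)\ge\mu$.

By Menger's theorem, the link leaving $u$ is disconnected by a set $C_u$ of $c_u$ edges. This set satisfies $I_{C_u}=K(u)$, and it separates the sources in $K(u)$ from $Z_{K(u)}$. Hence $\text{min-cut}(\mathcal N,f)\le\mu$ and, by Theorem 2.3, $\mathcal C(\mathcal N,f)\le U(\mathcal N,r_f)\le\mu$.

Finally, let $C$ be any cut. Then $I_C$ is the union of the sets $K(u)$ over the links that $C$ disconnects. Any two of these sets are nested or disjoint, so some of them partition $I_C$. Summing over that partition and using (2),
$$|C|\ge\sum_uc_u\ge\mu\sum_ur_f(K(u))\ge\mu\,r_f(I_C).$$
Thus $\text{min-cut}(\mathcal N,f)\ge\mu$. ∎

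For the rest of this section, let $\mathcal N$ be a network that is not tree-like, and let $e$ be its number of adjacent pairs of nodes. Lemma 7.1 in the Appendix provides distinct sources $\sigma_a,\sigma_b$ and a node $v$ with two properties. First, $v$ is reached by both sources, and no other node that reaches $v$ is reached by both. Second, some path $Q_0$ from $\sigma_a$ to $\rho$ avoids $v$.

Fix a path $Q_1$ from $\sigma_a$ to $v$ and a path $Q_2$ from $v$ to $\rho$, and let
$$X=\{u:\ \sigma_b\text{ reaches }u\text{ and }u\text{ reaches }v\}.$$
The following facts are immediate.

- **(X1)** The set $X$ contains $\sigma_b$ and $v$, and each of its nodes has a path to $v$ inside $X$.
- **(X2)** The only node of $X$ reached by $\sigma_a$ is $v$. Hence $Q_0$ avoids $X$, and $Q_1$ and $Q_2$ meet $X$ only at $v$. In particular, $\sigma_a,\rho\notin X$.
- **(X3)** The source $\sigma_b$ does not reach the tail of any edge entering $X$.

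Over $\mathcal A=\{0,\dots,q-1\}$, let $f_{\rm sum}$ be the sum modulo $q$. Let $f_{\rm agr}(x)=x_1$ if $x_1=\dots=x_s$, and let $f_{\rm agr}(x)=0$ otherwise. Both functions have footprint size exactly $q$ for every nonempty $I$. For $f_{\rm agr}$, each nonzero constant vector forms a class, and all remaining vectors form one more class.

**Theorem 4.3.** *If $\mathcal N$ is not tree-like, then for every $q\ge2$ and $0<\epsilon<1$ there is a network $\mathcal N'$ of the same shape with*
$$\mathcal C(\mathcal N',f_{\rm agr})\ge(1-\epsilon)\log_2q\cdot\mathcal C(\mathcal N',f_{\rm sum}).$$
*In every network with $s$ sources, the capacities of any two target functions over an alphabet of size $q$ differ by a factor of at most $s\log_2q$.*

*Proof.* Give multiplicity $L$ to the first edge of $Q_2$, and multiplicity $1$ to the other edges leaving $X$. Give multiplicity $(s+2)L\lceil\log_2q\rceil$ to all remaining edges.

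When the other messages are fixed, the sum determines the message of $\sigma_b$. The at most $L+e$ edges leaving $X$ must then determine that message too. Hence $\mathcal C(\mathcal N',f_{\rm sum})\le L+e$.

To compute $f_{\rm agr}$, let $\sigma_a$ send its symbol along both $Q_0$ and $Q_1$. Every other source sends its symbol along some path toward $\rho$. If that path meets $X$, the symbol is diverted at its first node in $X$ and travels inside $X$ to $v$. No edge leaving $X$ has been used so far.

Node $v$ now sends one bit along $Q_2$, stating whether all symbols delivered to it are equal. Every symbol has been delivered to $v$ or to $\rho$, and $x_a$ has been delivered to both. The receiver can therefore evaluate $f_{\rm agr}$. This code uses $1/L$ bits per edge, so (1) gives $\mathcal C(\mathcal N',f_{\rm agr})\ge L\log_2q$. The first statement follows by taking $L$ large.

For the second statement, let $c$ be the least size of a cut. Routing the messages one source at a time computes any function at rate $c/s$. On the other hand, a cut of size $c$ separates some $\sigma_i$ from $\rho$. For some fixed values of the other arguments, two values of $x_i$ give different outputs. Every $(k,n)$ solution therefore satisfies $2^k\le q^{nc}$. All capacities thus lie between $c/s$ and $c\log_2q$. ∎

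The next theorem shows that a more refined summary of $f$ does not remove the obstruction, if that summary is to yield an efficiently computable bound. The input is the full table of $f$, and approximating within a factor $\gamma$ means producing a number between $\mathcal C/\gamma$ and $\gamma\,\mathcal C$.

**Theorem 4.4.** *If $\mathcal N$ is not tree-like, then for every $\gamma\ge1$ there is a fixed network $\mathcal N'$ of the same shape for which it is NP-hard to approximate $\mathcal C(\mathcal N',f)$ within a factor $\gamma$.*

*Proof.* Fix an integer $d>24e\gamma^2$ and put $\epsilon=1/(8d)$. In $\mathcal N'$, the edges entering $X$ have multiplicity $1$, the edges leaving $X$ have multiplicity $d$, and all other edges have multiplicity $d^2$.

Zuckerman [16] proved that, for every $\epsilon>0$, it is NP-hard to approximate the chromatic number $\chi(\Gamma)$ of a graph $\Gamma$ on $\nu$ vertices within a factor $\nu^{1-\epsilon}$. It is therefore NP-hard to distinguish $\chi(\Gamma)\le\nu^\epsilon$ from $\chi(\Gamma)\ge\nu^{1-\epsilon}$. Indeed, a procedure for doing so would give such an approximation, by answering $\nu^{1-\epsilon}$ or $\nu$ respectively. Let $W$ be the vertex set of $\Gamma$, put $\lambda=\log_2\nu$, and assume that $\nu$ is large in terms of $d$.

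Take $\mathcal A=(W\times W)^d$, so that $\log_2q=2d\lambda$. Let $c$ be the first vertex in the symbol $x_a$, and write $x_b=((c_1,z_1),\dots,(c_d,z_d))$. Define
$$g(c,x_b)=\begin{cases}z_l&\text{if }c_1,\dots,c_d\text{ form a clique of size }d\text{ and }c=c_l,\\ \bot&\text{otherwise.}\end{cases}$$
Let $f=(g,\beta)$, where the bit $\beta$ indicates whether all $s$ arguments equal one fixed symbol. This bit makes $f$ depend on every argument. The table of $f$ has $\nu^{2ds}$ entries and can be constructed in polynomial time.

*Suppose that $\chi(\Gamma)\le\nu^\epsilon$,* and fix such a coloring. Source $\sigma_a$ sends $c$ along $Q_0$ and the color of $c$ along $Q_1$. Source $\sigma_b$ sends $x_b$ to $v$ inside $X$. If the $c_l$ form a clique, at most one of them has the received color. Node $v$ sends the corresponding pair $(c_l,z_l)$ along $Q_2$, and it sends a blank if there is no clique or no such pair. The receiver can then evaluate $g$. One further bit between each pair of adjacent nodes suffices to compute $\beta$.

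The message between two adjacent nodes has length at most

- $\epsilon\lambda+1\le3\lambda/d$ bits if it enters $X$;
- $\log_2(\nu^2+1)+1\le3\lambda$ bits if it leaves $X$;
- $(2d+4)\lambda\le3d\lambda$ bits otherwise.

The code thus uses $3\lambda/d$ bits per edge, and (1) gives
$$\mathcal C(\mathcal N',f)\ge2d^2/3.\tag{9}$$

*Suppose instead that there is a $(k,n)$ solution with $k/n\ge16de$.* We show that $\chi(\Gamma)<\nu^{1-\epsilon}$. The edges entering $X$ carry at most $2d\lambda en\le k\lambda/8$ bits in total. The edges leaving $X$ carry at most $dk\lambda/8$ bits.

Fix the messages of all sources other than $\sigma_a$ and $\sigma_b$. Fix also the whole message of $\sigma_a$, except for its sequence $\mathbf c\in W^k$ of first vertices. By (X3), the vectors entering $X$ depend only on $\mathbf c$. The vectors leaving $X$ depend only on those entering $X$ and on the message of $\sigma_b$. The output depends only on $\mathbf c$ and the vectors leaving $X$.

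Let $W'\subseteq W$ have at least $\nu^{1/2}$ vertices. There is a set $Y\subseteq(W')^k$ with $|Y|\ge|W'|^k\nu^{-k/8}$ on which the vectors entering $X$ are constant. Let $Y_j\subseteq W'$ be the projection of $Y$ to component $j$, and let $\Delta$ be the set of $j$ for which $Y_j$ contains a clique of size $d$.

In each component $j\in\Delta$, let $\sigma_b$ list one fixed such clique, with arbitrary values $z_1,\dots,z_d$. Fix its other components. For each choice of these values, the vectors leaving $X$ are the same for all $\mathbf c\in Y$. They determine the output for every $\mathbf c\in Y$, and hence they determine all $d|\Delta|$ chosen values. Thus $d|\Delta|\lambda\le dk\lambda/8$, so $|\Delta|\le k/8$.

Now
$$\prod_{j\notin\Delta}\frac{|Y_j|}{|W'|}\ge\prod_{j=1}^k\frac{|Y_j|}{|W'|}\ge\nu^{-k/8}.$$
At least $k/2$ indices lie outside $\Delta$, so one of them satisfies $|Y_j|\ge\nu^{-1/4}|W'|\ge\nu^{1/4}$. This set $Y_j$ contains no clique of size $d$.

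By the Erdős–Szekeres bound [17], a graph with no clique of size $d$ and with independence number $\alpha$ has fewer than $\binom{\alpha+d-1}{d-1}\le(\alpha+1)^{d-1}$ vertices. For large $\nu$, the set $W'$ therefore contains an independent set of size at least $\nu^{1/(4d)}$. Removing such sets until fewer than $\nu^{1/2}$ vertices remain gives
$$\chi(\Gamma)\le\nu^{1-1/(4d)}+\nu^{1/2}<\nu^{1-\epsilon}.$$

Consequently, $\chi(\Gamma)\ge\nu^{1-\epsilon}$ implies $\mathcal C(\mathcal N',f)\le16de$. The bound (9) exceeds this by the factor $d/(24e)>\gamma^2$, so an approximation within $\gamma$ distinguishes the two cases. ∎

In a fixed network, the bounds of [3] and [4] can be evaluated in time polynomial in the table of $f$. Unless $\mathrm P=\mathrm{NP}$, neither these nor any other bounds with that property stay within a constant factor of capacity for all networks of a shape that is not tree-like.

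## 5 Example networks

Let $\hat{\mathcal N}$ be the network of [1, Section 5], with edges $(\sigma_3,\sigma_1)$, $(\sigma_3,\sigma_2)$, $(\sigma_1,\rho)$, and $(\sigma_2,\rho)$. We abbreviate $r(\{1,3\})$ to $r_{13}$, and similarly for other sets.

**Theorem 5.1.** *For every $r\in\mathcal P_3$, we have $U(\hat{\mathcal N},r)=1/\tau$, where*
$$\tau=\max\Big\{\tfrac{r_3}{2},\ \tfrac{r_{13}}{2},\ \tfrac{r_{23}}{2},\ \tfrac{r_{123}}{2},\ r_{13}-r_3,\ r_{23}-r_3,\ r_{123}-r_{13},\ r_{123}-r_{23}\Big\}.$$

*Proof.* If $3\notin I$, then $\kappa_I(J)=\infty$ for every nonempty $J$. If $3\in I$, then $\kappa_I(J)=1$ when $J$ is $\{1\}$ or $\{2\}$, and $\kappa_I(J)=2$ for all other nonempty $J$. Thus (6) gives $U\le1/\tau$.

For the reverse inequality, it suffices to find, for each $I$ containing $3$, a core vector whose entries with indices $1$ and $2$ are at most $\tau$. For $I=\{i,3\}$, take $w_3=\min(r_3,r_{i3})$ and $w_i=r_{i3}-w_3$.

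For $I=\{1,2,3\}$, begin with any core vector. Since $w_1+w_2\le2\tau$, at most one of these entries exceeds $\tau$, say $w_1$. Lower it to $\tau$, and distribute the excess between $w_2$ and $w_3$ while keeping $w_2\le r_2$ and $w_3\le r_3$. This is possible because $r_{123}-\tau\le r_{23}\le r_2+r_3$. The sums $w_1+w_2$ and $w_1+w_3$ do not increase, and now $w_2+w_3=r_{123}-\tau\le\min(r_{23},\tau)$. ∎

For the arithmetic sum of three bits this gives $U=1$, whereas the capacity is $2/(1+\log_23)$ by [1, Theorem 5.1]. By Theorem 3.1, other functions with arbitrarily close profiles have capacity arbitrarily close to $1$.

**Example 5.2.** In $\hat{\mathcal N}$, the cut $C=\{(\sigma_1,\rho)\}$ has $I_C=\{1\}$ and $\kappa_{\{1\}}(\{1\})=\infty$. By Theorem 4.1, the ratio of capacity to min-cut is unbounded in this one network with four edges.

In the reverse butterfly network of [1], each of the two sources has two out-edges and no in-edges, and the receiver has two in-edges. Hence $\kappa_I(I)\le2$ for every $I$. Every cut has at least two edges, so the min-cut bound holds there for every target function.

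**Example 5.3.** Join $\sigma_3$ to each of $\sigma_1$ and $\sigma_2$ by one edge, and to $\rho$ by three edges. Join each of $\sigma_1$ and $\sigma_2$ to a relay that has a single edge to $\rho$. Let $r$ equal $1$ on singletons and pairs, and let $r_{123}=3/2$.

Then $r\in\mathcal P_3$, and the right side of (6) equals $2$. However, the only core vector for $I=\{1,2,3\}$ is $(\frac12,\frac12,\frac12)$, and $\kappa_I(\{1,2\})=1$. Hence $U\le1$. The maximization over the core in (3) therefore cannot in general be replaced by the ratios in (6).

## 6 Conclusions

In the limit of large alphabets, we have determined which footprint profiles occur and the largest capacity that each profile permits in each network. The answer identifies the networks in which the original min-cut bound is valid for all functions. Among network shapes, the tree-like ones are exactly those for which footprint sizes always determine the capacity.

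We have not determined the smallest capacity compatible with a given profile. The corresponding extremal problems over a fixed alphabet also remain open, as does the description of the individual networks, with given multiplicities, in which the min-cut equals the capacity for every function.

## 7 Appendix

**Lemma 7.1.** *If $\mathcal N$ is not tree-like, then there are distinct sources $\sigma_a,\sigma_b$ and a node $v$ such that:*

1. *$v$ is reached by both $\sigma_a$ and $\sigma_b$, and no other node that reaches $v$ is reached by both;*
2. *some path from $\sigma_a$ to $\rho$ avoids $v$.*

*Proof.* We assume that no such triple exists and show that $\mathcal N$ is tree-like.

For $i\ne j$, choose a node $z_{ij}$ satisfying condition 1 for $\sigma_i$ and $\sigma_j$. Such a node exists because both sources reach $\rho$ and the graph is acyclic. By assumption, every path from $\sigma_i$ to $\rho$ contains $z_{ij}$.

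More generally, every path from $\sigma_i$ to a node $u$ with $i,j\in K(u)$ contains $z_{ij}$. To see this, extend the path to $\rho$. The extended path contains $z_{ij}$, and by condition 1 this node cannot come strictly after $u$.

Let $\mathcal K$ be the family of all sets $K(u)$. We claim that each $I\in\mathcal K$ has a node $v_I$ with $K(v_I)=I$ such that
$$\text{every path from a source in }I\text{ to a node }u\text{ with }K(u)\supseteq I\text{ contains }v_I.\tag{10}$$

Fix $i\in I$ and a path from $\sigma_i$ to a node $u_0$ with $K(u_0)=I$. This path contains $\sigma_i$ and every $z_{ij}$ with $j\in I\setminus\{i\}$. Let $v_I$ be the last of these nodes on the path. Since $K$ is nondecreasing along paths, $K(v_I)=I$. By the preceding observation, (10) holds for paths starting at $\sigma_i$. In particular, $v_I$ reaches every node $u$ with $K(u)=I$. By acyclicity, only one node with $K$-value $I$ can do so. Hence $v_I$ does not depend on $i$, and the claim follows.

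Applying (10) to a path of length zero gives $\sigma_i=v_{K(\sigma_i)}$. If $I,I'\in\mathcal K$ share an element $i$, then a path from $\sigma_i$ to $\rho$ contains both $v_I$ and $v_{I'}$, so one of the two sets contains the other. Since $[s]=K(\rho)\in\mathcal K$, every $I\in\mathcal K$ other than $[s]$ has a smallest proper superset $I^+\in\mathcal K$.

Consider an edge $(u,u')$ with $K(u)=I\ne K(u')$. Then $K(u')\supseteq I^+$. Take a path from a source in $I$ to $u$ and append this edge. By (10), the resulting path contains $v_{I^+}$. All of its nodes up to $u$ have $K$-value contained in $I$, so $u'=v_{I^+}$.

Thus every edge leaving the set $\{u:K(u)=I\}$ ends at $v_{I^+}$. Every node of this set is reached by $v_I$ and reaches $\rho$, so the set together with $v_{I^+}$ forms a link from $v_I$ to $v_{I^+}$. Similarly, the nodes with $K(u)=[s]$ either form a link from $v_{[s]}$ to $\rho$ or consist of $\rho$ alone. These links contain all edges of the network. They are arranged along a tree whose nodes are $\rho$ and the $v_I$, and these nodes include every source. Hence $\mathcal N$ is tree-like. ∎
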